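\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Ap}{A_{\mathcal I_p}}
\newcommand{\Ar}{A_{\mathcal I_r}}
\newcommand{\bp}{b_{\mathcal I_p}}
\newcommand{\br}{b_{\mathcal I_r}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}

\begin{document}

\title[A short proof for subspace-constrained methods]
{A short convergence proof for subspace-constrained randomized iterative methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun, Qi, Han, and Xie proved that a subspace-constrained randomized iterative
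method, and its accelerated variant with orthogonalized search directions,
converge linearly in expectation to the least-norm solution of any consistent
linear system. We give one short, self-contained proof of both theorems, with
the same hypotheses and the same convergence factors. It rests on three
observations: the initial error is, up to sign, a projection of the solution;
the error and the stored directions always form an orthogonal family; and the
progress made with the accepted sketch can be bounded below using only the
first sketch drawn. No matrix factorization, block pseudoinverse formula, or
conditioning on acceptance is needed. The proof also covers admissible
distributions for which the matrix in the original convergence factor fails to
be finite.
\end{abstract}
\maketitle

\let\thefootnote\relax
\footnotetext{Key words: linear systems, subspace constraint, randomized
iterative methods, least-norm solution, orthogonal directions, coupling}
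\footnotetext{Mathematics subject classification (2020): 65F10, 65F08, 65F20, 68W20}

\section{Introduction}

Randomized iterative methods solve a consistent linear system
\begin{equation}\label{main-prob}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
by looking at a small random part of it in each step. The randomized Kaczmarz
(RK) method \cite{SV} looks at one row. More generally, one draws a sketching
matrix $S_k$ and moves along $-A^\top S_kS_k^\top(Ax^k-b)$; see \cite{ZHSX}.

Lok and Rebrova \cite{LR1} accelerated the RK method by keeping a chosen block
of equations satisfied at all times. Sun, Qi, Han, and Xie \cite{SQHX} carried
this idea over to the sketched iteration above, for matrices of arbitrary rank.
They introduced the subspace-constrained randomized iterative method (SCRIM)
and a Krylov-type variant (SC-IS-Krylov), which orthogonalizes each search
direction against the most recent ones. Their main result is that these methods
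converge linearly in expectation to the least-norm solution $A^\dagger b$
\cite[Theorems 3.2 and 4.2]{SQHX}. The purpose of this paper is to prove that
result more simply.

\subsection{Our contributions}
Split the row indices into a constraint set $\mathcal I_p$ and its complement
$\mathcal I_r$, and let $P=I-\Ap^\dagger\Ap$. The estimate for a single step of
these methods is classical, and we keep it. The work in \cite{SQHX} lies in
three other places, and we replace each by a direct observation.

\begin{itemize}
\item[1.] \emph{Rank deficiency.} The error must be shown to lie in
$\Range(P\Ar^\top)$. For the initial error this is immediate from the identity
$x^0-A^\dagger b=-PA^\dagger b$. Hence we need neither a QR-like factorization
nor a transformed system and its pseudoinverse.

\item[2.] \emph{Truncated orthogonalization.} We treat the error as one more
member of the orthogonal family of stored directions. An iteration replaces
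this member by two orthogonal vectors, the new direction and the new error.
One induction then takes the place of five, and it covers both methods.

\item[3.] \emph{Redrawing.} Both methods redraw the sketch until the sketched
residual is nonzero, so the law of the accepted sketch depends on the iterate.
We never compute this law. On every sample path the progress is bounded below
by a function of the \emph{first} draw, which has the original distribution.
\end{itemize}

The complete proof consists of Lemmas~\ref{lem-start} and~\ref{lem-mean} and
Section~\ref{sec-proof}. It uses no result from the papers cited.

\subsection{Related work}

\subsubsection{The Kaczmarz method and subspace constraints}
The pattern of our proof, a Pythagorean identity followed by an average, goes
back to Strohmer and Vershynin \cite{SV}. Lok and Rebrova
\cite[Theorem 1.1]{LR1} apply it to the constrained RK method when $A$ has full
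column rank. We follow them in using that $P$ fixes the error. Their later
paper \cite{LR2} treats constrained sketch-and-project methods, which solve the
sketched system exactly in each step.

\subsubsection{SGD with adaptive stepsizes}
SCRIM is stochastic gradient descent (SGD) with a stochastic Polyak stepsize
\cite{LVLL}. For linear systems, this stepsize and the one-step estimate that
we use appear in Necoara \cite{N} and in Zeng, Han, Su, and Xie
\cite[Theorem 3.3]{ZHSX}; see also Lorenz and Winkler \cite{LW}. The redrawing
rule is in \cite[Section 3.2]{ZHSX}. Expressing the rate through an expected
$n\times n$ matrix is customary for sketch-and-project methods \cite{GR}, and
Lemma~\ref{lem-mean} is the usual exactness argument \cite{RT,ZHSX}.

\subsubsection{Minimal error methods}
Minimizing the error along orthogonal directions leaves it orthogonal to those
directions. This principle is at least as old as Craig's method \cite{C}.
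Randomized solvers with partial orthogonalization were considered by Patel,
Jahangoshahi, and Maldonado \cite{PJM}, and the unconstrained form of
SC-IS-Krylov is due to Sun, Han, and Xie \cite{SHX}. Our invariant is this
classical principle, stated for a sliding window. Likewise, comparing a
rejection sampler with its first proposal is a standard coupling. We claim
neither device as new. Our contribution is the shorter proof that results from
combining them with the identity for the initial error.

\subsection{Organization}
Section~\ref{sec-2} fixes the notation and proves two short lemmas.
Section~\ref{sec-3} states the methods and the convergence theorem and compares
our proof with the existing ones. Section~\ref{sec-4} contains closing remarks.
The theorem is proved in the appendix.

\section{Notation and preliminaries}\label{sec-2}

\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
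spectral norm of a matrix. For a matrix $M$, we write $M^\dagger$ for the
Moore--Penrose pseudoinverse, $M_{\mathcal I}$ for the rows indexed by
$\mathcal I$, and $\sigma_{\min}(M)$ for the smallest nonzero singular value.
Recall that $\Range(M^\dagger)=\Range(M^\top)$ and that $M^\dagger M$ is the
orthogonal projector onto this space. Thus $P=I-\Ap^\dagger\Ap$ is the
orthogonal projector onto $\Null(\Ap)$.

The system \eqref{main-prob} is consistent throughout, and we set
\[
x^*:=A^\dagger b,\qquad x^0:=\Ap^\dagger\bp,\qquad B:=\Ar P,\qquad
V:=\Range(B^\top)=\Null(B)^\perp .
\]
If $\mathcal I_p=\emptyset$, then $P=I$ and $x^0=0$.

\subsection{The initial error}

\begin{lemma}\label{lem-start}
We have $x^0-x^*=-Px^*\in V$. If $x-x^*\in V$, then $\Ar x-\br=B(x-x^*)$.
\end{lemma}

\begin{proof}
Since $b=Ax^*$, we have $x^0=\Ap^\dagger\Ap x^*=x^*-Px^*$. Write $x^*=A^\top y$.
As $P\Ap^\top=0$, it follows that $Px^*=P\Ar^\top y_{\mathcal I_r}\in V$. The
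second claim holds because $\Ar x-\br=\Ar(x-x^*)$ and $P$ is the identity
on $V$.
\end{proof}

If $B=0$, the lemma gives $x^0=x^*$ and there is nothing to prove. From now on,
$B\ne0$.

\subsection{Preliminaries on the probability space}
Let $S$ be a random matrix with $|\mathcal I_r|$ rows, drawn from a probability
space $(\Omega,\mathcal F,\mathbf P)$ of sketching matrices. Our hypothesis is
that of \cite{SQHX}.

\begin{assumption}\label{ass}
The matrix $\E[SS^\top]$ is positive definite.
\end{assumption}

With the convention $0/0=0$, define
\[
\phi(S,v):=\frac{\|S^\top Bv\|^2}{\|S^\top B\|^2},\qquad
W:=\E\left[\frac{B^\top SS^\top B}{\|S^\top B\|^2}\right].
\]
The matrix under the expectation is positive semidefinite with norm at most
one. Hence $W$ exists, its eigenvalues lie in $[0,1]$, and
$\E[\phi(S,v)]=v^\top Wv$.

\begin{lemma}\label{lem-mean}
Under Assumption~\ref{ass}, we have $W\neq0$, and
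$\lambda:=\sigma_{\min}(W)\in(0,1]$ satisfies
\[
\E[\phi(S,v)]\ge\lambda\|v\|^2\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
If $Wz=0$, then $S^\top Bz=0$ almost surely, so $\E[SS^\top]Bz=0$ and hence
$Bz=0$. Therefore $\{0\}\neq V\subseteq\Null(W)^\perp$, and the claim follows
from the spectral theorem.
\end{proof}

\begin{remark}\label{rem-H}
The rates in \cite{SQHX} are written in terms of
$H=\E[SS^\top/\|S^\top B\|^2]$. Whenever $H$ is finite, $W=B^\top HB$, and so
\begin{equation}\label{eq-lambda}
\lambda=\sigma_{\min}^2\bigl(H^{1/2}\Ar P\bigr),
\end{equation}
which is exactly the constant used there. Contrary to \cite[Lemma 2.8]{SQHX},
Assumption~\ref{ass} does not make $H$ finite. Take $\mathcal I_p=\emptyset$,
$A=(1,1)^\top$, and $S=(s_1,s_2)^\top$ standard Gaussian. Then
\[
\operatorname{tr}H=\frac12+\frac12\,\E\left[\frac{(s_1-s_2)^2}{(s_1+s_2)^2}\right]=\infty,
\]
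because $s_1-s_2$ and $s_1+s_2$ are independent centered Gaussians. The
constant $\lambda$ is defined in all cases; here it equals $1$.
\end{remark}

\section{Randomized iterative and Krylov methods with a subspace constraint}\label{sec-3}

We write the two methods of \cite{SQHX} as one scheme, with a relaxation
parameter $\zeta\in(0,2)$ and a truncation parameter
$\ell\in\{1,2,\ldots\}\cup\{\infty\}$. Put $j_k:=\max\{k-\ell+1,0\}$. We call
$p^{j_k},\ldots,p^{k-1}$ the \emph{stored directions} at iteration $k$; there
are none if $k=0$ or $\ell=1$. Let $S_{k,t}$, for $k\ge0$ and $t\ge1$, be
independent copies of $S$.

\begin{algorithm}[htbp]
\caption{SCRIM ($\ell=1$) and SC-IS-Krylov ($\zeta=1$), from \cite{SQHX}}
\label{algo}
Start from $x^0=\Ap^\dagger\bp$. For $k=0,1,2,\ldots$, stop if $Ax^k=b$, and
otherwise do the following.
\begin{enumerate}
\item[1:] Let $S_k$ be the first of the draws $S_{k,1},S_{k,2},\ldots$ that lies in
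\[
\mathcal Q_k:=\{S\in\Omega\mid S^\top(\Ar x^k-\br)\ne0\}.
\]
\item[2:] Compute
\[
u^k=S_k^\top(\Ar x^k-\br),\qquad d^k=-B^\top S_ku^k,\qquad
p^k=d^k-\sum_{i=j_k}^{k-1}\frac{\langle d^k,p^i\rangle}{\|p^i\|^2}\,p^i .
\]
\item[3:] Set $x^{k+1}=x^k+(2-\zeta)\dfrac{\|u^k\|^2}{\|p^k\|^2}\,p^k$.
\end{enumerate}
\end{algorithm}

For $\ell=1$ we have $p^k=d^k$, and the scheme is \cite[Algorithm 1]{SQHX}. For
$\zeta=1$ it is \cite[Algorithm 2]{SQHX}. If the scheme stops at iteration $k$,
we put $x^i=x^k$ and $S_i=0$ for all $i\ge k$.

\subsection{Convergence analysis}
Let $\E_k$ be the conditional expectation given $S_0,\ldots,S_{k-1}$. These
matrices determine $x^k$ and the stored directions, and they are independent of
the draws $S_{k,1},S_{k,2},\ldots$. Let $\Pi_k$ be the orthogonal projector onto
the span of the stored directions. As in \cite{SQHX}, regard $d^k$ as a function
of $S_k$ and set
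\[
q_k:=\inf_{S_k\in\mathcal Q_k}\left(1-\frac{\|\Pi_kd^k\|^2}{\|d^k\|^2}\right)^{-1},
\qquad \rho:=1-\zeta(2-\zeta)\lambda\in[0,1).
\]

\begin{theorem}\label{thm-main}
Let \eqref{main-prob} be consistent, let Assumption~\ref{ass} hold, and let
$\ell=1$ or $\zeta=1$. Then almost surely every iteration of
Algorithm~\ref{algo} is well defined, and an iterate that solves
\eqref{main-prob} equals $A^\dagger b$. Whenever $Ax^k\ne b$, we have
$q_k\ge1$ and
\begin{equation}\label{eq-one-step}
\E_k\bigl[\|x^{k+1}-A^\dagger b\|^2\bigr]
\le\bigl(1-\zeta(2-\zeta)\,q_k\lambda\bigr)\|x^k-A^\dagger b\|^2 .
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}\label{eq-global}
\E\bigl[\|x^{k+1}-A^\dagger b\|^2\bigr]\le\rho^{k+1}\|x^0-A^\dagger b\|^2 .
\end{equation}
\end{theorem}

\begin{remark}
By \eqref{eq-lambda}, the case $\ell=1$ with the bound \eqref{eq-global} is
\cite[Theorem 3.2]{SQHX}, and the case $\zeta=1$ with the bound
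\eqref{eq-one-step} is \cite[Theorem 4.2]{SQHX}. No condition is placed on the
shape or rank of $A$ or $\Ap$, and $\Omega$ may be infinite or unbounded.
\end{remark}

For completeness, we also record that the constraint never worsens the
convergence factor \cite[Proposition 3.4]{SQHX}. This is not needed for
Theorem~\ref{thm-main}, and the argument is the original one in our notation.

\begin{prop}\label{prop-compare}
Let $\tilde S$ be a random matrix with $m$ rows such that
$\E[\tilde S\tilde S^\top]$ is positive definite, and let
$S=\tilde S_{\mathcal I_r}$. Let $\tilde\lambda$ and $\tilde\rho$ be the
constants of the unconstrained method with sketch $\tilde S$. Then
$\rho\le\tilde\rho$.
\end{prop}

\subsection{Comparison with existing proofs}
The proof in \cite{SQHX} locates the error by factoring $A^\top$, computing the
pseudoinverse of a block-orthogonal matrix, and decomposing $A^\dagger b$
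(Section 2.2 and Lemmas 2.3 and 2.4 there). Lemma~\ref{lem-start} replaces this
chain. Five separate inductions then establish feasibility of the iterates,
orthogonality of the directions, nonvanishing of the directions, and, once for
each method, the range condition on the error (Lemmas 4.1 and 7.3 and the two
main proofs). The invariant \eqref{eq-inv} below replaces all five. The
redrawing is handled there, twice, by introducing auxiliary iterates,
conditioning on acceptance, and dividing by its probability. Inequality
\eqref{eq-first} replaces this. Finally, that proof imports its Lemmas 2.6
and 2.8 from \cite{LW,ZHSX}, and ours imports nothing.

The shortest earlier arguments that we know of prove less. The proof of
\cite[Theorem 1.1]{LR1} concerns single rows and full column rank, with no
relaxation, redrawing, or stored directions. One could also approach SCRIM by
applying \cite[Theorem 3.3]{ZHSX} to a reduced system with matrix $B$ and
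rescaled sketches $S/\|S^\top B\|$. This gives the factor $\rho$ when the
rescaled sketches are bounded. However, the limit must still be identified with
$A^\dagger b$, the extension to redrawing is stated in
\cite[Section 3.2]{ZHSX} without proof, and that theorem does not cover
$\ell>1$.

\section{Concluding remarks}\label{sec-4}
Both convergence theorems of \cite{SQHX} follow from one orthogonality
invariant and one average over an unconditioned sketch. Assumption~\ref{ass}
enters only in Lemma~\ref{lem-mean}, where it shows that $S^\top Bz=0$ almost
surely implies $Bz=0$. Theorem~\ref{thm-main} therefore holds under this
implication alone, with no moment condition on $S$. Consistency, on the other
hand, is used from the first line on, and inconsistent systems would call for a
different argument.

\section{Appendix. Proof of the main results}

\subsection{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

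\begin{proof}
Write $e^k:=x^k-x^*$. We show by induction that, as long as the algorithm runs,
the stored directions are nonzero and
\begin{equation}\label{eq-inv}
p^{j_k},\ldots,p^{k-1},\,e^k\ \text{ are pairwise orthogonal vectors in }V.
\end{equation}
For $k=0$ this is Lemma~\ref{lem-start}. Assume it for $k$. By the same lemma,
$\Ar x^k-\br=Be^k$. If $Ax^k=b$, then $e^k\in V\cap\Null(B)=\{0\}$, so
$x^k=A^\dagger b$. Otherwise $e^k\ne0$. A draw $S$ is accepted exactly when
$\phi(S,e^k)>0$. This has positive probability by Lemma~\ref{lem-mean}, so
Step~1 ends almost surely.

\smallskip\noindent\emph{The invariant.}
By \eqref{eq-inv}, the vector $p^k=d^k-\Pi_kd^k$ lies in $V$, is orthogonal to
the stored directions, and satisfies
\begin{equation}\label{eq-inner}
\langle p^k,e^k\rangle=\langle d^k,e^k\rangle
=-\langle u^k,S_k^\top Be^k\rangle=-\|u^k\|^2\ne0 .
\end{equation}
Hence $p^k\ne0$, and Step~3 reads
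\begin{equation}\label{eq-proj}
e^{k+1}=e^k-(2-\zeta)\frac{\langle p^k,e^k\rangle}{\|p^k\|^2}\,p^k .
\end{equation}
Like $e^k$ and $p^k$, the vector $e^{k+1}$ lies in $V$ and is orthogonal to
$p^{j_k},\ldots,p^{k-1}$. If $\zeta=1$, it is also orthogonal to $p^k$; if
$\ell=1$, then $p^k$ is not stored. In either case \eqref{eq-inv} holds for
$k+1$.

\smallskip\noindent\emph{The decrease.}
For every $S_k\in\mathcal Q_k$, Pythagoras' theorem shows that the quantity
under the infimum in $q_k$ equals $\|d^k\|^2/\|p^k\|^2\ge1$. Thus $q_k\ge1$ and
$q_k\|p^k\|^2\le\|d^k\|^2\le\|S_k^\top B\|^2\|u^k\|^2$. Together with
\eqref{eq-inner} and \eqref{eq-proj}, this gives
\begin{equation}\label{eq-decrease}
\|e^k\|^2-\|e^{k+1}\|^2=\zeta(2-\zeta)\frac{\|u^k\|^4}{\|p^k\|^2}
\ge\zeta(2-\zeta)\,q_k\,\phi(S_k,e^k).
\end{equation}

\smallskip\noindent\emph{The average.}
Either the first draw is accepted, and then $S_{k,1}=S_k$, or it is rejected,
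and then $\phi(S_{k,1},e^k)=0$. In both cases
\begin{equation}\label{eq-first}
\phi(S_k,e^k)\ge\phi(S_{k,1},e^k).
\end{equation}
Given $S_0,\ldots,S_{k-1}$, the quantities $e^k$ and $q_k$ are fixed and
$S_{k,1}$ has law $\mathbf P$. So Lemma~\ref{lem-mean} yields
$\E_k[\phi(S_k,e^k)]\ge\lambda\|e^k\|^2$, and applying $\E_k$ to
\eqref{eq-decrease} proves \eqref{eq-one-step}. Since $q_k\ge1$, we obtain
$\E_k[\|e^{k+1}\|^2]\le\rho\|e^k\|^2$. This also holds once the algorithm has
stopped, because both sides are then zero. Taking expectations and iterating
proves \eqref{eq-global}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-compare}}

\begin{proof}
Assumption~\ref{ass} holds because $\E[SS^\top]$ is a principal submatrix of
$\E[\tilde S\tilde S^\top]$. Let $v$ be a unit eigenvector of $W$ for the
eigenvalue $\lambda$. Then $v\in\Range(W)\subseteq V$, so $Pv=v$. Also
$v\in\Range(A^\top)$, since $B^\top=\Ar^\top-\Ap^\dagger\Ap\Ar^\top$. From
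$S^\top B=\tilde S^\top AP$ we get $S^\top Bv=\tilde S^\top Av$ and
$\|S^\top B\|\le\|\tilde S^\top A\|$. Therefore
\[
\lambda=\E[\phi(S,v)]
\ge\E\left[\frac{\|\tilde S^\top Av\|^2}{\|\tilde S^\top A\|^2}\right]
\ge\tilde\lambda,
\]
where the last step is Lemma~\ref{lem-mean} with $\mathcal I_p=\emptyset$.
Hence $\rho\le\tilde\rho$.
\end{proof}

\end{document}
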